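# ONE WINNING COORDINATE IS ENOUGH: A SHORT PROOF OF THE SUFFICIENCY THEOREM FOR SCALAR INFLUENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why can a single score serve every capability when influence vectors are almost parallel? Anonymous (2026) proves that five data-selection rules agree at rank one, that a linear score loses $O(\varepsilon/v_{\min})$ in a cone of radius $\varepsilon$ about a positive direction $v$, and that this order is attained. We give a shorter proof of all three statements. Each pick matches or beats every remaining positive payoff in some coordinate, and inside the cone one coordinate controls the others. This yields the collapse, the gain bound and the completeness bound without duality, and extends both bounds to all five rules. For tightness, we translate $v$ along $(1,-1)$ and read off the loss, with no trigonometry and no limit. A separate refinement shows that the optimal first-order constant in the gain bound is $2\sqrt2$.

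## 1 INTRODUCTION

With several target capabilities, the influence of a training example is a vector, and a selection rule must decide which vectors to keep (Xia et al., 2024; Ivison et al., 2025; Dai et al., 2025). The main result of Anonymous (2026), Theorem 1 of that paper, describes how much this decision matters near rank one. Its proof treats collapse, gain and completeness in turn, and obtains tightness from a trigonometric calculation.

We prove the theorem by comparing two candidates at a time. **In a narrow cone, a candidate that wins on one capability almost wins on all of them.** The paper makes three contributions.

- **One comparison gives every guarantee.** Each rule picks a candidate with a winning coordinate (Lemma 1), which at rank one is already the collapse. In a cone, the winning coordinate gives a vector inequality $r(x)\ge\kappa\,r(y)$ (Lemma 2). Summing it bounds the gain, and dividing it by $\kappa$ exhibits the replication required for completeness.
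- **One translation gives tightness.** The vector $v+\frac{\varepsilon}{\sqrt2}(1,-1)$ lies strictly inside the cone and has the same uniform score as $v$. Its second coordinate is smaller by exactly $\varepsilon/\sqrt2$.
- **The comparison also gives the best constant.** The original paper leaves open the gap between its upper constant $4$ and its lower constants in $[1/\sqrt2,1]$. The best constant valid for all prices is $2\sqrt2$ (Proposition 1). The short proof does not depend on this refinement.

## 2 RELATED WORK

**The original proof.** The only earlier proof we know is Appendix A.1 of Anonymous (2026), which Table 1 compares with ours. We keep three of its ingredients: the coordinatewise enclosure of a payoff, the resulting comparison of magnitudes, and the use of an axis vector for total loss. We assume none of that paper's results.

Table 1: **The two proofs**, statement by statement.

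| Statement | Anonymous (2026) | This work |
|---|---|---|
| Collapse | computes each score at rank one and follows the greedy through its layers | Lemma 1 at rank one |
| Gain bound | normalizes the price and compares both sets with a third set of largest magnitudes | sums $r(x)\ge\kappa r(y)$ |
| Completeness | makes a further estimate for every price, then uses LP duality | divides $r(x)\ge\kappa r(y)$ by $\kappa$ |
| Tightness | uses two rotations, a rescaling, a limit, product-to-sum identities and two trigonometric estimates | translates $v$ and reads one coordinate |

**Scalarization.** It is standard that the optimizer of a monotone score cannot lose on every objective; see Bazgan et al. (2019, Lemma 2.7) and Helfrich et al. (2023, Proposition 2.11). Lemma 1 is this observation, checked for the five rules. The conclusion of Lemma 2 is approximate dominance in the sense of Papadimitriou & Yannakakis (2000). Karzand (2026) asks how many linear scores are needed to preserve comparisons, including in a nearly rank-one Gaussian model. The bounds here are multiplicative and worst-case.

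**Geometry.** The norm identity in our tightness proof is the one behind the inner-product inequality of Dunkl & Williams (1964). The cross-ratio bounded in Proposition 1 is the one that defines Hilbert's projective metric on the positive orthant (Birkhoff, 1957). We verify directly what we need of both.

## 3 FIVE RULES AND ONE COMPARISON

**Payoffs.** We work in the setting of Anonymous (2026). Each candidate $z$ in a finite pool $D$ has unit cost and a payoff $r(z)\in\mathbb R^K$, with one coordinate per capability. The budget is an integer $1\le B\le|D|$. Vector inequalities, including strict ones, hold in every coordinate, and norms are Euclidean. For a unit vector $v\ge0$, put $v_{\min}=\min_k v_k$. The *$\varepsilon$-cone* about $v$ consists of the vectors $au$ with $a>0$, $\|u\|=1$ and $\|u-v\|\le\varepsilon$.

**Definition 1 (Replication and completeness).** Fix a cap $\rho\in(0,\infty]^K$. A *replication* of $z$ from $T\subseteq D$ is a pair $(w,s)\ge0$ with

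$$\sum_{i\in T}w_i\,r(i)+s\ \ge\ r(z),$$

where $s_k$ is omitted if $\rho_k=\infty$. Its cost is $\sum_i w_i+\rho^\top s$. Let $C(z\mid T)$ be the least such cost ($\infty$ if there is no replication), and call $A(z\mid T)=C(z\mid T)-1$ the *gap*. The set $T$ is *$\delta$-complete* if $A(z\mid T)\le\delta$ for all $z\in D$.

**The rules.** At each of $B$ steps, a rule picks a remaining candidate of highest score, breaking ties arbitrarily. The scores are:

1. *Fixed price:* $q^\top r(z)$, for some $q\ge0$, $q\ne0$. The *uniform* price has equal entries.
2. *Task-wise max:* $\max_k r_k(z)$.
3. *Round-robin:* $r_k(z)$, where $k$ depends on the step.
4. *Capability-level BIDS:* $\max_k(Z_k(z)-\mu_k)$. Here $Z_k$ is $r_k$ standardized over the pool, and $\mu_k$ is the mean of $Z_k$ over the earlier picks (zero at the first step).
5. *Greedy gap maximization:* $A(z\mid T)$ with a finite cap, where $T$ is the set of earlier picks or, in the layered version, the current layer. Our proof allows any $T$ at any step.

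### 3.1 What does one score guarantee?

**Theorem 1 (Collapse, sufficiency and tightness; after Anonymous, 2026).** *Let $\hat S$ be the output of any of the five rules.*

(a) Collapse. *Let $r(z)=a(z)v$ with $v>0$, and suppose that at least $B$ candidates have $a(z)>0$. Then, up to ties, $\hat S$ consists of the $B$ candidates of largest $a$.*

(b) Sufficiency. *Let all payoffs lie in the $\varepsilon$-cone about $v$, with $0\le\varepsilon<v_{\min}$. Then every $S\subseteq D$ with $|S|=B$ satisfies*

$$\sum_{z\in\hat S}r(z)\ \ge\ \kappa\sum_{z\in S}r(z),\qquad \kappa=\Big(\frac{v_{\min}-\varepsilon}{v_{\min}+\varepsilon}\Big)^2=1-\frac{4\varepsilon}{v_{\min}}+O\Big(\frac{\varepsilon^2}{v_{\min}^2}\Big). \tag{1}$$

*Moreover, for every cap, $\hat S$ is $\delta$-complete with $\delta=4v_{\min}\varepsilon/(v_{\min}-\varepsilon)^2$.*

(c) Tightness. *Let $K=2$, let $v$ be a unit vector with $v_1\ge v_2=v_{\min}>0$, and let $B\ge1$. For each $\varepsilon\in(0,v_{\min})$, there is a pool in the $\varepsilon$-cone on which the uniform price obtains exactly the fraction*

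$$1-\frac{\varepsilon}{\sqrt2\,v_{\min}}$$

*of the gain of another $B$-set on capability 2. For each $\varepsilon\ge\varepsilon_0:=\|e_1-v\|$, there is a pool in the cone on which this fraction is zero.*

This contains the original statement. There, (b) is asserted for fixed prices only, and (c) asks for a fraction $1-c\,\varepsilon/v_{\min}$ with some $c\in[1/\sqrt2,1]$. The original example has a varying $c$ with infimum $1/\sqrt2$, while ours has $c=1/\sqrt2$ throughout.

The original also says that total loss can occur for $\varepsilon>v_{\min}$. Its proof establishes this for $\varepsilon\ge\varepsilon_0$, the same range as ours. No larger range is possible: although $\varepsilon_0>v_{\min}$, total loss never occurs below $\varepsilon_0$ (Proposition 1(iii)).

### 3.2 From one capability to all of them

**Lemma 1 (Winning coordinate).** *If one of the five rules picks $x$ while a candidate $y$ with $r(y)>0$ is available, then $r_j(x)\ge r_j(y)$ for some $j$.*

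**Lemma 2 (One coordinate controls the rest).** *Let $r(x)$ and $r(y)$ lie in the $\varepsilon$-cone, with $\varepsilon<v_{\min}$. If $r_j(x)\ge r_j(y)$ for some $j$, then $r(x)\ge\kappa\,r(y)$.*

Lemma 1 does not involve the cone, and Lemma 2 does not involve the rules. The guarantee therefore holds for rules whose scores change from step to step, and any improvement of Lemma 2 improves it for all five.

### 3.3 What is the best constant?

**Proposition 1 (Optimal factor and total-loss threshold).** *For $0<\varepsilon<v_{\min}$, put*

$$\sigma=\varepsilon\sqrt{1-\varepsilon^2/4},\qquad \tau=\frac{\sigma}{\sqrt{2v_{\min}^2-\sigma^2}},\qquad \kappa^\star=\Big(\frac{1-\tau}{1+\tau}\Big)^2=1-\frac{2\sqrt2\,\varepsilon}{v_{\min}}+O\Big(\frac{\varepsilon^2}{v_{\min}^2}\Big).$$

*(i) Theorem 1(b) holds with $\kappa^\star$ in place of $\kappa$ and with $\delta=1/\kappa^\star-1$.*

*(ii) If two coordinates of $v$ equal $v_{\min}$, then no factor larger than $\kappa^\star$ is valid in (1) for all pools and fixed prices.*

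*(iii) For $v$ as in Theorem 1(c), a cone of any radius less than $\varepsilon_0$ contains only positive vectors, so total loss is impossible in it.*

Directions as in (ii) exist for every $K\ge3$ and every feasible $v_{\min}$, and for $K=2$ when $v_{\min}=1/\sqrt2$. Thus $2\sqrt2$ is the best first-order constant in every dimension $K\ge2$.

## 4 DISCUSSION, LIMITATIONS AND CONCLUSION

**Discussion.** Linearity of the score plays no part in the guarantee. Any rule satisfies (1) if it never picks a candidate while another is available that is better on every capability.

**Limitations.** (i) The extremal price in Proposition 1 is a coordinate price, and we do not claim that the uniform price attains $\kappa^\star$. (ii) We retain the hypothesis $\varepsilon<v_{\min}$, which fails on the real payoffs measured by Anonymous (2026). (iii) That paper's other results, on duality, coverage and training steps, are outside our scope.

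**Conclusion.** Collapse, gain and completeness all follow from one winning coordinate. Tightness follows from moving a little payoff from the smaller coordinate of $v$ to the larger.

## AI USE STATEMENT

An AI model wrote this paper, including its proofs.

## REPRODUCIBILITY STATEMENT

Appendices A.1 to A.3 contain the entire proof of Theorem 1, and Appendix A.4 proves the refinement. No step relies on numerical computation.

## A PROOFS

### A.1 Proof of Lemma 1

Otherwise $r(y)>r(x)$, and we show that $y$ outscores $x$. For the first four scores this is immediate. For the gap, $0<C(y\mid T)<\infty$, because $(0,r(y))$ replicates $y$ and $(0,0)$ does not. Choose $\theta\in(0,1)$ with $\theta r(y)\ge r(x)$. Scaling a cheapest replication of $y$ by $\theta$ gives $C(x\mid T)\le\theta\,C(y\mid T)<C(y\mid T)$. □

### A.2 Proof of Lemma 2

Put $t=\varepsilon/v_{\min}<1$. A payoff $r(z)=a(z)u(z)$ in the cone has $|u_k(z)-v_k|\le\varepsilon\le tv_k$ for all $k$, so

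$$0<(1-t)\,a(z)\,v\ \le\ r(z)\ \le\ (1+t)\,a(z)\,v. \tag{2}$$

Coordinate $j$ gives $(1+t)a(x)\ge(1-t)a(y)$. Hence

$$r(x)\ \ge\ (1-t)\,a(x)\,v\ \ge\ \frac{(1-t)^2}{1+t}\,a(y)\,v\ \ge\ \Big(\frac{1-t}{1+t}\Big)^2r(y)=\kappa\,r(y).\qquad\square$$

### A.3 Proof of Theorem 1

(a) At each step, a remaining candidate $y$ of largest $a$ has $r(y)>0$. By Lemma 1, the pick $x$ has $a(x)\ge a(y)$.

(b) All payoffs are positive by (2). The two lemmas therefore give $r(x)\ge\kappa r(y)$ whenever $x$ is picked while $y$ is available, including when $y=x$. Pair each element of $\hat S\cap S$ with itself, pair $\hat S\setminus S$ with $S\setminus\hat S$ by any bijection, and sum to obtain (1).

Every $y\in D$ is available at the first pick $x_1$, so weight $1/\kappa$ on $x_1$ replicates $y$. Thus $A(y\mid\hat S)\le1/\kappa-1=\delta$.

(c) Let $p=v+\frac{\varepsilon}{\sqrt2}(1,-1)$, and write $p=au$ with $a=\|p\|$. Then $a^2=1+\sqrt2\,\varepsilon(v_1-v_2)+\varepsilon^2>1$, and expanding the squares gives

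$$\varepsilon^2=\|au-v\|^2=(a-1)^2+a\,\|u-v\|^2>\|u-v\|^2.$$

So $p$ is interior to the cone, and $p'=p+\xi e_1$ lies in the cone for some $\xi>0$. Take $B$ candidates with payoff $p'$ and $B$ with payoff $v$. The coordinate sum of $p'$ exceeds that of $v$ by $\xi$, so the uniform price selects the first group. On capability 2, its gain relative to the second group is $p'_2/v_2=1-\varepsilon/(\sqrt2\,v_{\min})$.

For $\varepsilon\ge\varepsilon_0$, take $p'=2e_1$ instead. It lies in the cone, has coordinate sum $2>v_1+v_2$, and has $p'_2=0$. □

### A.4 Proof of Proposition 1

Write $m=v_{\min}$ and $\lambda=(1-\tau)/(1+\tau)$. In (i) and (ii) we have $0<\sigma<m$, so $\tau,\lambda\in(0,1)$. Also $\sqrt{1-\sigma^2}=1-\varepsilon^2/2$, so a unit vector $u$ lies in the cone exactly when $u^\top v\ge\sqrt{1-\sigma^2}$.

*(i)* Let $u$ be such a vector, which is positive by (2), and let $j\ne k$. The component of $v$ orthogonal to $u$ has norm at most $\sigma$, and $u_je_k-u_ke_j$ is orthogonal to $u$. By Cauchy–Schwarz,

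$$(u_jv_k-u_kv_j)^2\le\sigma^2(u_j^2+u_k^2).$$

Divide by $v_j^2v_k^2$ and put $X=u_j/v_j$, $Y=u_k/v_k$. Then

$$(X-Y)^2\le\frac{\sigma^2}{m^2}(X^2+Y^2)=\frac{\sigma^2}{2m^2}\big((X+Y)^2+(X-Y)^2\big).$$

This rearranges to $|X-Y|\le\tau(X+Y)$, which gives $Y\ge\lambda X$. Thus $u_k/u_j\ge\lambda v_k/v_j$, and this also holds for $j=k$. Under the hypothesis of Lemma 2, every $k$ now satisfies

$$\frac{r_k(x)}{r_k(y)}\ \ge\ \frac{r_k(x)}{r_j(x)}\cdot\frac{r_j(y)}{r_k(y)}\ \ge\ \lambda\frac{v_k}{v_j}\cdot\lambda\frac{v_j}{v_k}=\kappa^\star.$$

The proof of Theorem 1(b) then applies with $\kappa^\star$.

*(ii)* Say $v_1=v_2=m$, and let $n$ be the unit vector along $(\tau-1,\,1+\tau,\,0,\dots,0)$. Then $n^\top v=\sqrt2\,m\tau/\sqrt{1+\tau^2}=\sigma$. Hence $u=(v-\sigma n)/\sqrt{1-\sigma^2}$ is a unit vector with $u^\top v=\sqrt{1-\sigma^2}$, so it lies in the cone. From $n^\top u=0$ we get $u_2=\lambda u_1$.

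Swapping the first two coordinates of $u$ gives another vector $u'$ in the cone. For $\xi>0$, take $B$ candidates with payoff $(1+\xi)\lambda u$ and $B$ with payoff $u'$. Since $u'_1=\lambda u_1$, the price $e_1$ selects the first group. On capability 2, its gain relative to the second group is $(1+\xi)\lambda u_2/u_1=(1+\xi)\kappa^\star$, and $\xi$ can be arbitrarily small.

*(iii)* A unit vector $u\in\mathbb R^2$ with a non-positive coordinate has $u^\top v\le\max(v_1,v_2)=v_1$. Therefore $\|u-v\|^2\ge2-2v_1=\varepsilon_0^2$. □
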